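# The BFGS Method Is Accelerated under a Radial Curvature Bound, but Need Not Be Superlinear on Exact Penalty Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When strict complementarity fails, Lucidi's exact penalty function has a semismooth gradient but in general no Hessian at the solution. To study the BFGS method on such functions, we prove a convergence estimate for convex minimization that involves only the Lipschitz constant of the gradient and the curvature along rays from a minimizer. It shows that the classical method, with a scalar initial matrix and any Wolfe line search, has error $O(K^{-2})$ after $K$ iterations on convex polynomials, and on convex functions with bounded level sets and Lipschitz fourth derivatives. The constants have no explicit dependence on the dimension. The same rate holds near the minimizer of a strongly convex function with semismooth gradient, and hence for the penalty function under linear independence and strong second order sufficiency, for small values of its parameter. We also prove linear rates governed by the square root of the condition number, assuming either a Lipschitz Hessian or suitably bounded matrices. Finally, an example with two variables and two weakly active constraints shows that BFGS can accept every unit step on the penalty function and still converge only linearly.

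**Key words:** BFGS method, exact penalty function, semismoothness, strict complementarity, accelerated convergence, superlinear convergence

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be smooth. A continuously differentiable exact penalty function turns the problem

$$(P)\qquad \min\ f(x)\quad \text{s.t.}\quad g(x)\leqslant 0$$

into an unconstrained problem

$$\min\ F(x), \tag{1}$$

to which the BFGS method can be applied. This paper asks how fast the method then converges. The answer also gives new rates for (1) when $F$ is a smooth convex function.

Lucidi [10] constructed such a penalty function $Z$. Facchinei [5] and Qi and Yang [16] used it as a merit function for SQP methods without assuming strict complementarity. In that situation $Z$ is generally not twice differentiable at the solution, but it is an $SC^1$-function, which means that its gradient is semismooth. This is enough for the superlinear convergence of Newton's method [15] and for the acceptance of superlinear steps by a line search [4]. The rate theorem in [16] assumes that the directions are superlinear and that the quasi-Newton matrices are bounded. It does not say what semismoothness gives a method that learns curvature from gradients.

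For smooth uniformly convex functions, Powell [14] proved global and superlinear convergence of BFGS with a Wolfe line search; see also Byrd and Nocedal [1]. The superlinear convergence theorems for nonsmooth problems in [2, 6] require the underlying mapping to be differentiable at the solution. In one variable, the secant method keeps a multistep superlinear rate under semismoothness [13].

More recently, Jin, Jiang and Mokhtari [8] and Rodomanov [17] obtained explicit global rates. For a strongly convex function with condition number $\kappa$, their dimension-free estimates are of the same order as those of the gradient method, which needs $O(\kappa)$ iterations to halve the error. Their faster estimates take effect after a number of iterations that can grow with $n$.

Nesterov's methods [12] need only $O(\sqrt\kappa)$ iterations, and on convex functions they have error $O(K^{-2})$ in place of $O(K^{-1})$. We call these rates *accelerated*. BFGS attains them on quadratics with exact line searches, where it coincides with the conjugate gradient method [11]. Other quasi-Newton schemes attain them through added momentum [7]. We know of no earlier accelerated bound for the classical method with an inexact line search, even on quadratics.

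Our starting point is that an $SC^1$-function is asymptotically homogeneous of degree two at a minimizer $x^*$. Thus its *radial curvature* $(x-x^*)^T\nabla^2F(x)(x-x^*)$ is controlled by $F(x)-F(x^*)$, however large the jumps of the Hessian are. We show that control of this one quantity suffices for acceleration. If the initial matrix is $\beta I$, with $\beta$ of the order of the Lipschitz constant of $\nabla F$, we obtain the following rates.

- The classical method has error $O(K^{-2})$ on convex polynomials, and on convex functions with bounded level sets and Lipschitz fourth derivatives. With Lipschitz third or second derivatives the bounds are $O(K^{-2}\ln^2K)$ and $O(K^{-3/2})$ (Theorems 4.2 and 4.3).
- On strongly convex functions with Lipschitz Hessians, it reduces the error by a factor $\eta\leqslant1/2$ in $O((1+\chi)^2\sqrt\kappa\,\ln(1/\eta))$ iterations. Here $\chi$ measures the variation of the Hessian on the initial level set and is zero for quadratics (Theorem 5.2).
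- Started near the minimizer of a strongly convex $SC^1$-function, it has relative error $O(\kappa/K^2)$. If large eigenvalues of its matrices are truncated, $O(\sqrt\kappa\ln(1/\eta))$ iterations suffice. Under linear independence and strong second order sufficiency this applies to $Z$, without strict complementarity (Corollary 5.1).

In the other direction, Powell's superlinear convergence theorem does not extend to $SC^1$-functions. It fails for the penalty function of a strongly convex quadratic program in two variables (Theorem 6.1).

All bounds count iterations, not the trial points of the line search. They concern BFGS applied to $F$ or $Z$ itself, not the SQP algorithm of [16], whose matrices approximate the Hessian of the Lagrangian. Note also that $\nabla Z$ involves second derivatives of $f$ and $g$.

Section 2 states the assumptions and the properties of $Z$ that we use. Section 3 describes the algorithm and proves the basic inequality. Sections 4 and 5 derive the sublinear and linear rates. Section 6 contains the counterexample, and Section 7 lists open questions. Three technical proofs are collected in Appendix A.

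We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, $I$ for the identity matrix, and $t^+:=\max\{t,0\}$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

## 2. Preliminaries

We make two hypotheses on problem (1).

ASSUMPTION A1. The function $F$ is convex on an open convex set $U\subseteq\mathbb R^n$, its gradient is Lipschitz on $U$ with constant $L$, and it attains its minimum $F^*$ at a point $x^*\in U$.

ASSUMPTION A2. There is a continuous nondecreasing function $\Omega:[0,\infty)\to[0,\infty)$ such that, for almost every $x\in U$,

$$(x-x^*)^T\nabla^2F(x)(x-x^*)\leqslant\Omega(F(x)-F^*). \tag{2}$$

Under Assumption A1, the Hessian exists almost everywhere, is symmetric, and satisfies $0\preceq\nabla^2F\preceq LI$. If $U$ is bounded, then (2) holds with a constant $\Omega$. Acceleration will come from the decay of $\Omega$ at zero. The next proposition, proved in Appendix A, gives three sources of such decay.

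PROPOSITION 2.1. *Suppose that Assumption A1 holds.*

(i) *If $F$ is a polynomial of degree at most $p$, then* (2) *holds with $\Omega(t)=4p^4t$.*

(ii) *Let $q\geqslant3$ be an integer. Suppose that $U$ lies in the ball of radius $R$ about $x^*$ and that the derivative of $F$ of order $q-1$ is Lipschitz on $U$ with constant $M$. Then, for every $A\geqslant LR^2+MR^q$, inequality* (2) *holds with $\Omega(t)=8q^4A^{2/q}t^{1-2/q}$.*

(iii) *Suppose that $F$ is an $SC^1$-function and that, for some $\ell>0$,*

$$F(x)-F^*\geqslant\tfrac{\ell}{2}\|x-x^*\|^2,\qquad x\in U. \tag{3}$$

*Then* (2) *holds with $\Omega(t)=3t$ on a sufficiently small ball about $x^*$.*

We next recall the penalty function of [10, 16]. Fix $\alpha>0$ and $\epsilon>0$, and put

$$\gamma(x):=\frac{\epsilon}{2}\Big(\alpha-\sum_{i=1}^m g_i^+(x)^3\Big),$$

$$\lambda(x):=-\Big[\nabla g(x)^T\nabla g(x)+\operatorname{diag}(g_i(x)^2)+\sum_{i=1}^m g_i^+(x)^3I\Big]^{-1}\nabla g(x)^T\nabla f(x).$$

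After completing the square, the function defined in [16, (7)–(8)] reads

$$Z(x;\epsilon)=f(x)+\sum_{i=1}^m\left\{\frac{\big[(g_i(x)+\gamma(x)\lambda_i(x))^+\big]^2}{2\gamma(x)}-\frac{\gamma(x)}{2}\lambda_i(x)^2\right\}. \tag{4}$$

The following hypotheses are used only for results about $Z$.

ASSUMPTION A3. The functions $f$ and $g$ are three times continuously differentiable, $(x^*,\lambda^*)$ is a KKT pair of $(P)$, and the gradients $\nabla g_i(x^*)$, $i\in I_0:=\{i:g_i(x^*)=0\}$, are linearly independent.

ASSUMPTION A4. The matrix $\nabla^2f(x^*)+\sum_i\lambda_i^*\nabla^2g_i(x^*)$ is positive definite on the subspace $\{v:\nabla g_i(x^*)^Tv=0,\ i\in I_+\}$, where $I_+:=\{i:\lambda_i^*>0\}$.

Strict complementarity, that is $I_+=I_0$, is not assumed. The next properties are essentially known [5, 10]. We prove them in Appendix A to record the dependence on $\epsilon$.

PROPOSITION 2.2. *Under Assumptions A3 and A4 there are $\bar\epsilon,\ell,L_0>0$ with the following property. For each $\epsilon\in(0,\bar\epsilon]$ there is a ball about $x^*$ on which $Z(\cdot\,;\epsilon)$ is an $SC^1$-function, is strongly convex with modulus $\ell$ and minimizer $x^*$, and has a gradient that is Lipschitz with constant $L_0/\epsilon$.*

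## 3. Algorithm

Assumptions A1 and A2 are in force in Sections 3–5.

ALGORITHM 3.1.

**Data:** $\mu\in(0,\frac12)$, $\nu\in(\mu,1)$, $\beta>0$, *and* $x^0\in U$ *such that* $\{x\in U:F(x)\leqslant F(x^0)\}$ *is closed in* $\mathbb R^n$.

**Step 0.** *Set* $B^0:=\beta I$ *and* $k:=0$.

**Step 1.** *If* $\nabla F(x^k)=0$, *stop. Otherwise solve* $B^kd^k=-\nabla F(x^k)$.

**Step 2.** *Choose any* $t_k>0$ *such that* $s^k:=t_kd^k$ *and* $x^{k+1}:=x^k+s^k\in U$ *satisfy*

$$F(x^{k+1})\leqslant F(x^k)+\mu\nabla F(x^k)^Ts^k,\qquad \nabla F(x^{k+1})^Ts^k\geqslant\nu\nabla F(x^k)^Ts^k. \tag{5}$$

**Step 3.** *Set* $y^k:=\nabla F(x^{k+1})-\nabla F(x^k)$ *and*

$$\hat B^{k+1}:=B^k-\frac{B^ks^k(s^k)^TB^k}{(s^k)^TB^ks^k}+\frac{y^k(y^k)^T}{(y^k)^Ts^k}. \tag{6}$$

**Step 4.** *Set* $B^{k+1}:=\hat B^{k+1}$ *and* $k:=k+1$, *and go to Step 1.*

We call this the *classical method*. In the *truncated method* we require $\beta\geqslant L$, and in Step 4 we obtain $B^{k+1}$ from $\hat B^{k+1}$ by lowering to $\beta$ every eigenvalue that exceeds $\beta$. Unless stated otherwise, the results hold for both methods. A general positive definite $B^0$ reduces to a scalar one by a linear change of variables.

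Since $F$ is bounded below and the level set is closed, the usual argument gives a step in $U$ satisfying (5). The matrices remain positive definite. If the algorithm stops, it has found a minimizer, so it suffices to consider iterations with $\nabla F(x^k)\neq0$.

We use the notation

$$u^k:=x^k-x^*,\qquad e_k:=F(x^k)-F^*,\qquad \Delta_k:=e_k-e_{k+1},\qquad E_k:=(u^k)^TB^ku^k,$$

$$\tau_k:=-\nabla F(x^k)^Ts^k,\qquad \sigma_k:=(y^k)^Ts^k,\qquad \theta_k:=(s^k)^TB^ks^k/\sigma_k .$$

Conditions (5) say that

$$\Delta_k\geqslant\mu\tau_k,\qquad\sigma_k\geqslant(1-\nu)\tau_k. \tag{7}$$

Put $c:=\mu(1-\nu)$ and $\Lambda:=(1+2L/\beta)/c$. The letter $C$ denotes a positive constant, possibly different at each occurrence, that depends only on $\mu$, $\nu$ and an upper bound for $L/\beta$.

LEMMA 3.1. *For every $k$,*

$$\frac{\|y^k\|^2}{\sigma_k}\leqslant L,\qquad \frac{((y^k)^Tu^{k+1})^2}{\sigma_k}\leqslant2\Omega(e_k)+\frac{2\Delta_k}{\mu}.$$

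*Proof.* Suppose first that $G(t):=\nabla^2F(x^k+ts^k)$ exists, is symmetric and satisfies (2) for almost every $t\in[0,1]$. Put $\bar G:=\int_0^1G(t)\,dt$. Then

$$0\preceq\bar G\preceq LI,\qquad y^k=\bar Gs^k. \tag{8}$$

We have $u^{k+1}=(u^k+ts^k)+(1-t)s^k$, and $F-F^*\leqslant e_k$ on the segment by convexity. Hence

$$(u^{k+1})^TG(t)u^{k+1}\leqslant2\Omega(e_k)+2(1-t)\,(s^k)^TG(t)s^k .$$

Taylor's formula gives $\int_0^1(1-t)(s^k)^TG(t)s^k\,dt=\tau_k-\Delta_k$. Therefore

$$(u^{k+1})^T\bar Gu^{k+1}\leqslant2\Omega(e_k)+2(\tau_k-\Delta_k). \tag{9}$$

In general, Fubini's theorem shows that this computation applies to almost every small translate of the segment. The corresponding averaged Hessians are bounded, and $F$, $\nabla F$ and $\Omega$ are continuous. Letting the translation tend to zero along a subsequence, we again obtain a symmetric matrix $\bar G$ satisfying (8) and (9).

By (8) and the Cauchy–Schwarz inequality, $y^k(y^k)^T/\sigma_k\preceq\bar G$. Both assertions now follow from (7)–(9). □

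The next proposition is the main step. It follows the distance to the solution in the metric of the current matrix.

PROPOSITION 3.1. *For every $k$,*

$$E_{k+1}\leqslant E_k-c\,\theta_k\frac{e_k^2}{\Delta_k}+2\Omega(e_k)+\frac{2\Delta_k}{\mu}. \tag{10}$$

*Proof.* The first two terms on the right of (6) form a symmetric matrix that annihilates $s^k$. Its quadratic form therefore has the same value at $u^{k+1}=u^k+s^k$ as at $u^k$. Since $B^{k+1}\preceq\hat B^{k+1}$, we get

$$E_{k+1}\leqslant E_k-\frac{((u^k)^TB^ks^k)^2}{(s^k)^TB^ks^k}+\frac{((y^k)^Tu^{k+1})^2}{\sigma_k}. \tag{11}$$

Now $B^ks^k=-t_k\nabla F(x^k)$ and $t_k\tau_k=(s^k)^TB^ks^k=\theta_k\sigma_k$. Thus the subtracted term in (11) equals

$$\theta_k\,\frac{\sigma_k}{\tau_k^2}\,\big(\nabla F(x^k)^Tu^k\big)^2 .$$

Convexity gives $\nabla F(x^k)^Tu^k\geqslant e_k$, and (7) gives $\sigma_k/\tau_k^2\geqslant c/\Delta_k$. The last term of (11) is bounded by Lemma 3.1. □

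An individual factor $\theta_k$ may be small, but the geometric mean of these factors is not. This follows from the trace and determinant argument of Powell [14] and Byrd and Nocedal [1].

LEMMA 3.2. *For every $K\geqslant1$ and all positive numbers $a_0,\dots,a_{K-1}$,*

$$c\sum_{k<K}\frac{\theta_k}{a_k}\geqslant\frac{K^2}{\Lambda\sum_{k<K}a_k}.$$

*Proof.* The determinant formula for the update (6) is $\det\hat B^{k+1}=\det B^k/\theta_k$.

For the classical method, $B^K\preceq\beta I+Y$ with $Y:=\sum_{k<K}y^k(y^k)^T/\sigma_k$. The matrix $Y$ has at most $K$ nonzero eigenvalues, and their sum is at most $KL$. Hence

$$\prod_{k<K}\theta_k^{-1}=\det(B^K/\beta)\leqslant\det(I+Y/\beta)\leqslant(1+L/\beta)^K.$$

For the truncated method, let $\psi(B):=\operatorname{tr}(B/\beta)-\ln\det(B/\beta)-n\geqslant0$. Truncation does not increase $\psi$, so

$$\psi(B^{k+1})\leqslant\psi(B^k)+L/\beta+\ln\theta_k.$$

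Since $\psi(B^0)=0$ and $L/\beta\leqslant1$, we obtain $\prod_{k<K}\theta_k^{-1}\leqslant\exp(KL/\beta)\leqslant(1+2L/\beta)^K$.

In both cases $c\,(\prod_{k<K}\theta_k)^{1/K}\geqslant1/\Lambda$. The assertion follows by applying the arithmetic–geometric mean inequality to the numbers $\theta_k/a_k$ and then to the numbers $a_k$. □

## 4. Global Convergence Rate

We first sum inequality (10), and then insert the bounds of Proposition 2.1.

THEOREM 4.1. *For every $K\geqslant1$,*

$$e_K\leqslant\frac{\Lambda S_K}{K^2},\qquad\text{where}\quad S_K:=\beta\|x^0-x^*\|^2+\frac{2e_0}{\mu}+2\sum_{k<K}\Omega(e_k). \tag{12}$$

*Proof.* Summing (10) and using $E_K\geqslant0$, we find

$$c\sum_{k<K}\theta_k\frac{e_k^2}{\Delta_k}\leqslant S_K.$$

We may assume that $e_K>0$. The numbers $a_k:=\Delta_k/e_k^2$ satisfy $a_k\leqslant1/e_{k+1}-1/e_k$, so their sum is at most $1/e_K$. By Lemma 3.2, the left side above is at least $K^2e_K/\Lambda$. □

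A constant $\Omega$ gives the rate $O(1/K)$ of the gradient method. When $\Omega$ vanishes at zero, estimate (12) can be fed back into $S_K$.

THEOREM 4.2. *Suppose that $\Omega(t)\leqslant\omega t$ on $[0,e_0]$ for some $\omega\geqslant1$. Then, for every $K\geqslant1$,*

$$F(x^K)-F^*\leqslant C\,\frac{\beta\|x^0-x^*\|^2+\omega^2e_0}{K^2}. \tag{13}$$

*In particular,* (13) *holds with $\omega=4p^4$ if $F$ is a polynomial of degree $p$.*

*Proof.* Let $N:=\lceil4\Lambda\omega\rceil$. We use $e_k\leqslant e_0$ for $k\leqslant N$ and (12) for $k>N$. Since $S_k$ is nondecreasing,

$$\sum_{k<K}e_k\leqslant(N+1)e_0+\frac{\Lambda S_K}{N}.$$

Consequently,

$$S_K\leqslant\beta\|u^0\|^2+\frac{2e_0}{\mu}+2\omega(N+1)e_0+\frac{S_K}{2}.$$

Thus $S_K\leqslant C(\beta\|u^0\|^2+\omega^2e_0)$, and (13) follows from (12). The last assertion follows from Proposition 2.1 (i). □

THEOREM 4.3. *Let $q\in\{3,4,5\}$. Suppose that $U$ lies in the ball of radius $R$ about $x^*$ and that the derivative of $F$ of order $q-1$ is Lipschitz on $U$ with constant $M$. Put $A:=(L+\beta)R^2+MR^q$. Then, for every $K\geqslant1$,*

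$$F(x^K)-F^*\leqslant\begin{cases}CA\,K^{-3/2},&q=3,\\ CA\,K^{-2}\ln^2(K+1),&q=4,\\ CA\,K^{-2},&q=5.\end{cases}$$

*Proof.* Take $\Omega$ from Proposition 2.1 (ii). Since $e_0\leqslant A$, we have $S_1\leqslant CA$. For $1\leqslant k<K$, estimate (12) gives

$$\Omega(e_k)\leqslant CA^{2/q}(S_K/k^2)^{1-2/q}.$$

Hence $z:=S_K/A$ satisfies

$$z\leqslant C+Cz^{1-2/q}\,\Sigma_K,\qquad\text{where}\quad\Sigma_K:=\sum_{k=1}^Kk^{-2+4/q}\geqslant1.$$

It follows that $z\leqslant C\Sigma_K^{q/2}$. For $q=3,4,5$, the sum $\Sigma_K$ is at most $CK^{1/3}$, $C\ln(K+1)$ and $C$, respectively. Substituting in (12) completes the proof. □

In particular, the classical method has error $O(K^{-2})$ from every starting point on every convex $C^5$ function on $\mathbb R^n$ with bounded level sets. To see this, take $U=\{x:F(x)<F(x^0)+1\}$. The algorithm needs no knowledge of $L$, $M$ or $R$.

The exponent in (13) is the best possible among bounds independent of $n$. Indeed, $x^K-x^0$ lies in the span of $\nabla F(x^0),\dots,\nabla F(x^{K-1})$. For $n\geqslant2K+1$, there is a convex quadratic on which every method with this property has error at least $3L\|x^0-x^*\|^2/(32(K+1)^2)$; see [12, Theorem 2.1.7].

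## 5. Accelerated Linear Convergence

To obtain a linear rate, we need $E_k$ to decrease along with $e_k$.

PROPOSITION 5.1. *Suppose that $\Omega(t)\leqslant\omega t$ on $[0,e_0]$ with $\omega\geqslant1$, and that $E_k\leqslant\Gamma e_k$ for all $k$. Then*

$$e_K\leqslant e_0\exp\Big(1-\frac{K}{C(\sqrt\Gamma+\omega)}\Big).$$

*Proof.* We may assume that $e_K>0$. Put $r_k:=\Delta_k/e_k$, $w_k:=E_k/e_k$ and $D:=\sum_{k<K}r_k$. Divide (10) by $e_k$ and note that $E_{k+1}/e_k=w_{k+1}(1-r_k)$. This gives

$$\frac{c\,\theta_k}{r_k}\leqslant w_k-w_{k+1}+\Big(\Gamma+\frac2\mu\Big)r_k+2\omega.$$

Summing and applying Lemma 3.2, we obtain

$$K^2\leqslant\Lambda D\Big[\Gamma+\Big(\Gamma+\frac2\mu\Big)D+2\omega K\Big]\leqslant\Lambda\Big(\Gamma+\frac2\mu\Big)(D+1)^2+2\Lambda\omega(D+1)K.$$

Hence

$$K\leqslant(D+1)\Big(\sqrt{\Lambda(\Gamma+2/\mu)}+2\Lambda\omega\Big).$$

The assertion follows because $e_K/e_0=\prod_{k<K}(1-r_k)\leqslant\exp(-D)$. □

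THEOREM 5.1. *Suppose that* (3) *holds, that $\Omega(t)\leqslant\omega t$ on $[0,e_0]$ with $\omega\geqslant1$, and that $\|B^k\|\leqslant\bar\beta$ for all $k$. Then*

$$e_K\leqslant e_0\exp\Big(1-\frac{K}{C\big(\sqrt{\bar\beta/\ell}+\omega\big)}\Big).$$

*For the truncated method, the hypothesis on the matrices holds with $\bar\beta=\beta$.*

*Proof.* By (3), $E_k\leqslant\bar\beta\|u^k\|^2\leqslant(2\bar\beta/\ell)e_k$. Now apply Proposition 5.1. □

For the classical method, the bound on $\|B^k\|$ in Theorem 5.1 is a hypothesis, of the same kind as in [16]. It is not needed when the Hessian is Lipschitz, which is the setting of [8, 17]. The proof of the next theorem is given in Appendix A.

THEOREM 5.2. *Suppose that $\ell I\preceq\nabla^2F\preceq LI$ on $U$ with $\ell>0$, and that $\nabla^2F$ is Lipschitz on $U$ with constant $M$. Put $\chi:=M\sqrt{2e_0}/\ell^{3/2}$. Then the classical method satisfies*

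$$e_K\leqslant e_0\exp\Big(1-\frac{K}{C(1+\chi)^2\sqrt{\beta/\ell}}\Big).$$

For a quadratic we have $\chi=0$. With $\beta=L$, BFGS with any Wolfe line search then satisfies the usual worst-case iteration bound of the conjugate gradient method, up to a factor that depends only on $\mu$ and $\nu$.

We now return to semismooth gradients and to problem $(P)$.

COROLLARY 5.1. *Let $F$ be an $SC^1$-function that is strongly convex with modulus $\ell$. Put $\kappa:=L/\ell$ and $\beta:=L$. If $U$ is a sufficiently small ball about $x^*$, then*

(i) *the classical method satisfies $e_K\leqslant C\kappa\,e_0/K^2$;*

(ii) *the truncated method satisfies $e_K\leqslant e_0\exp\big(1-K/(C\sqrt\kappa)\big)$.*

*Here $C$ depends only on $\mu$ and $\nu$. Under Assumptions A3 and A4, both statements apply to $F=Z(\cdot\,;\epsilon)$ for every $\epsilon\in(0,\bar\epsilon]$, with $\kappa=L_0/(\ell\epsilon)$.*

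*Proof.* By Proposition 2.1 (iii) we can take $\omega=3$. Assertion (i) follows from Theorem 4.2 and (3), and assertion (ii) from Theorem 5.1. Proposition 2.2 gives the last statement. □

Thus, near the solution, the truncated method gains a digit of accuracy in $O(\epsilon^{-1/2})$ iterations on average, whether or not strict complementarity holds. The linear rate in [8] gives $O(\epsilon^{-1})$ for the classical method.

## 6. Failure of Superlinear Convergence

Given $\epsilon,\alpha>0$ and $\delta>0$, put $b:=2/(\epsilon\alpha(1+2\delta))$ and consider the problem in two variables

$$\min\ \frac b2\|x\|^2\quad\text{s.t.}\quad g_1(x):=\frac{x_2-x_1}{\sqrt2}\leqslant0,\quad g_2(x):=-\frac{x_1+x_2}{\sqrt2}\leqslant0. \tag{14}$$

Its solution is $x^*=0$, and Assumptions A3 and A4 hold there. Both constraints are active with zero multipliers.

THEOREM 6.1. *Fix $\epsilon,\alpha,\mu,\nu$. For every sufficiently small $\delta>0$, the penalty function $Z$ of* (14) *is a strongly convex $SC^1$-function near its local minimizer $0$. Moreover, there are starting points $x^0\neq0$ arbitrarily close to $0$, with positive definite matrices $B^0$, for which the classical method with $t_k\equiv1$ has the following properties.*

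(i) *Conditions* (5) *hold at every iteration.*

(ii) *The matrices $B^k$ and their inverses are bounded.*

(iii) $\frac\delta2\|x^k\|\leqslant\|x^{k+1}\|\leqslant2\delta\|x^k\|$ *for all $k$.*

*In particular, the convergence is not even R-superlinear.*

The proof constructs an asymptotically self-similar orbit. Self-similar orbits also underlie the nonconvex counterexamples for BFGS, such as Dai's [3].

*Proof.* We divide the argument into three parts.

**Part 1: the form of $Z$.** The constraint gradients are orthonormal, so

$$\lambda_i(x)=-\frac{b\,g_i(x)}{1+g_i(x)^2+g_1^+(x)^3+g_2^+(x)^3}.$$

Since $0<\gamma(x)b\leqslant1/(1+2\delta)$ near the origin, $g_i+\gamma\lambda_i$ has the sign of $g_i$. Thus, on each of the four sectors cut out by the lines $g_i=0$, the function $Z$ agrees with a function that is analytic near $0$.

Rescale by putting $F:=(1+2\delta)Z/(2\delta b)$, and rescale the matrices in the same way. By (4), on each sector $F=\Phi+O(\|x\|^3)$, where

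$$\Phi(x):=\tfrac12\|x\|^2+\delta h(x),\qquad h(x):=\tfrac12\big[(x_2-x_1)^+\big]^2+\tfrac12\big[(-x_1-x_2)^+\big]^2 .$$

The gradient of $F$ is continuous and piecewise smooth, and each piece has Hessian $\succeq I$ at $0$. This proves the first assertion. Both $F$ and $\Phi$ are invariant under the reflection $Q:=\operatorname{diag}(1,-1)$.

**Part 2: a self-similar orbit for $\Phi$.** Write $B=I+\delta X$. A unit step for $\Phi$ from $x$ leads to the point $\delta\xi$ and the matrix $I+\delta X_+$, where

$$\xi=(I+\delta X)^{-1}(Xx-\nabla h(x)),\qquad s=\delta\xi-x,\qquad z=\delta\nabla h(\xi)-\nabla h(x),$$

$$X_+=X+\frac1\delta\left[\frac{(s+\delta z)(s+\delta z)^T}{s^T(s+\delta z)}-\frac{(s+\delta Xs)(s+\delta Xs)^T}{s^T(s+\delta Xs)}\right].$$

The bracket vanishes at $\delta=0$. Hence these formulas extend analytically to $\delta=0$ as long as $x$ and $\xi$ lie in open sectors. Let $G$ be the Hessian of $h$ in the sector of $x$, and let $P$ be the orthogonal projector onto $x^\perp$. Differentiating the bracket shows that, at $\delta=0$, we have $X_+x=Gx$ and $PX_+P=PXP$. The limiting step is therefore

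$$\xi=(X-G)x,\qquad X_+=G+P(X-G)P. \tag{15}$$

Multiplying $x$ by a positive number multiplies $\xi$ by that number and does not change $X_+$.

Start from $x=(1,\zeta)^T$ and $X$. Take two steps, apply the reflection $Q$ to the point and the matrix, and rescale the point so that its first coordinate is one. This defines a map $\mathcal S_\delta$ on pairs $(\zeta,X)$. We compute $\mathcal S_0$ to first order in $(\zeta,c_1,c_2,c_3)$, where

$$X=\begin{pmatrix}c_1&1+c_2\\1+c_2&1+c_3\end{pmatrix}.$$

In the first step $G=0$. By (15), the new point is a positive multiple of $(\zeta',1)^T$ with $\zeta'=\zeta+c_1$, and the new matrix is

$$\begin{pmatrix}0&-\zeta\\-\zeta&1+c_3-2\zeta\end{pmatrix}.$$

In the second step $G=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. The new point is a positive multiple of $(1,\,c_1+c_3-\zeta)^T$, and the new matrix is

$$\begin{pmatrix}-2\zeta'&-1+\zeta'\\-1+\zeta'&1\end{pmatrix}.$$

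After the reflection, we see that the origin of these coordinates is a fixed point of $\mathcal S_0$, with derivative

$$(\zeta,c_1,c_2,c_3)\longmapsto(\zeta-c_1-c_3,\ -2\zeta-2c_1,\ -\zeta-c_1,\ 0).$$

The eigenvalues are $0$, $0$ and $(-1\pm\sqrt{17})/2$.

By the implicit function theorem, for small $\delta$ the map $\mathcal S_\delta$ has a fixed point within $O(\delta)$ of this one. Two eigenvalues of its derivative lie inside the unit circle and two lie outside. At $\delta=0$ the two successive vectors $\xi$ are $(0,1)^T$ and $(1,0)^T$. Hence each step along the orbit multiplies $\|x\|$ by $\delta(1+O(\delta))$.

**Part 3: passage from $\Phi$ to $F$.** Fix such a small $\delta>0$, and write the current point as $\rho\,(1,\zeta)^T$ with $\rho>0$. Running the method on $F$ from this point is equivalent to running it on $\rho^{-2}F(\rho\,\cdot)$ from $(1,\zeta)^T$. On each open sector, the latter function extends analytically in $\rho$ across $\rho=0$, where it equals $\Phi$.

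Two steps followed by the reflection therefore define an analytic map $\mathcal T$ of $(\rho,\zeta,X)$. It leaves the hyperplane $\rho=0$ invariant and agrees there with $\mathcal S_\delta$. At the fixed point found in Part 2, its derivative has the four eigenvalues above and one more, equal to $\delta^2(1+O(\delta))$. So no eigenvalue has modulus one, and the stable subspace has dimension three. Only a two-dimensional part of this subspace lies in $\rho=0$. Thus it contains a vector $v$ with positive $\rho$-component.

We now use the usual stable manifold argument, which does not require $\mathcal T$ to be invertible. Move the fixed point to the origin and let $J$ be the derivative there. For every sequence $r_j\to0$, the equations $w_{j+1}-Jw_j=r_j$ have exactly one solution tending to zero with a prescribed stable component of $w_0$. It is obtained by solving forward on the stable subspace and backward on the unstable one. The implicit function theorem in the space of null sequences then gives, for each small $\eta>0$, an orbit $w_{j+1}=\mathcal T(w_j)$ with

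$$w_0=\eta v+o(\eta),\qquad\sup_j\|w_j\|=O(\eta).$$

Its $\rho$-components are positive. Up to reflections, it is therefore a sequence of unit BFGS steps for $F$.

For $\eta$ small, Part 2 gives $B^k=I+O(\delta)$ and $\|x^{k+1}\|/\|x^k\|=\delta(1+O(\delta))$, uniformly in $k$. This proves (ii) and (iii). It also gives

$$\tau_k=(1+O(\delta))\|x^k\|^2,\qquad\Delta_k=\big(\tfrac12+O(\delta)\big)\|x^k\|^2,\qquad\nabla F(x^{k+1})^Ts^k=O(\delta)\|x^k\|^2.$$

Since $\mu<\frac12$ and $\nu>0$, assertion (i) holds when $\delta$ is small. □

The starting data in this proof lie on a stable manifold. We do not claim that they form a set of positive measure.

## 7. Conclusion

Semismoothness of the gradient does not give the BFGS method superlinear convergence, even on the exact penalty function of a strongly convex quadratic program. It does bound the radial curvature near the solution, and that bound is enough for acceleration. Convex polynomials and sufficiently smooth convex functions with bounded level sets satisfy bounds of the same kind globally. On them the unmodified method has error $O(K^{-2})$ with any Wolfe line search.

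Two questions remain open. We do not know whether a dimension-free $O(K^{-2})$ bound holds when only the gradient is Lipschitz. Nor do we know whether truncation can be omitted in Corollary 5.1 (ii). Our proofs use the particular form of the update (6) and do not apply to the DFP method, for which negative results are given in [9].

## Appendix A

*Proof of Proposition 2.1.* Fix $x\in U$, and put $u:=x-x^*$, $\phi:=F(x)-F^*$ and $\varphi(t):=F(x^*+tu)-F^*$. By convexity, $0\leqslant\varphi\leqslant\phi$ on $[0,1]$. The left side of (2) is $\varphi''(1)$.

We use Markov's inequality twice. It shows that a polynomial $T$ of degree at most $p$ satisfies, on any interval of length $\eta$,

$$\max|T''|\leqslant4p^4\eta^{-2}\max|T|. \tag{16}$$

(i) Apply (16) to $T=\varphi$ on $[0,1]$.

(ii) If $\phi=0$, then $\varphi''(1)=0$. Otherwise put $\eta:=(\phi/A)^{1/q}$. We have $\eta\leqslant1$ because $\phi\leqslant LR^2/2$. Let $T$ be the Taylor polynomial of $\varphi$ of degree $q-1$ at $t=1$. The function $\varphi^{(q-1)}$ is Lipschitz with constant $MR^q\leqslant A$. Hence $|T|\leqslant\phi+A\eta^q=2\phi$ on $[1-\eta,1]$. By (16),

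$$\varphi''(1)=T''(1)\leqslant8q^4\phi\,\eta^{-2}=8q^4A^{2/q}\phi^{1-2/q}.$$

(iii) Let $D(u)$ be the directional derivative of $\nabla F$ at $x^*$ in the direction $u$. It is positively homogeneous of degree one. Semismoothness at $x^*$ gives, as $u\to0$,

$$\nabla F(x^*+u)=D(u)+o(\|u\|),\qquad\nabla^2F(x^*+u)u=D(u)+o(\|u\|),$$

the second relation holding wherever the Hessian exists; see [15, Section 2]. Integrating the first relation along the segment gives $\phi=\frac12u^TD(u)+o(\|u\|^2)$. Therefore

$$u^T\nabla^2F(x)u=2\phi+o(\|u\|^2).$$

By (3), the remainder is at most $\phi$ when $u$ is small. □

*Proof of Proposition 2.2.* By Assumption A3, the matrix in the definition of $\lambda$ is nonsingular near $x^*$, and $\lambda(x^*)=\lambda^*$. The functions $\lambda$ and $\gamma$ are twice continuously differentiable there. By (4), $\nabla Z$ is a composition of continuously differentiable maps and the map $t\mapsto t^+$. It is therefore locally Lipschitz and semismooth.

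For $I_+\subseteq J\subseteq I_0$, define

$$Z_J:=f+\sum_{i\in J}\Big(\lambda_ig_i+\frac{g_i^2}{2\gamma}\Big)-\sum_{i\notin J}\frac\gamma2\lambda_i^2 .$$

At each point near $x^*$ we have $\nabla Z=\nabla Z_J$ for one such set, namely $J=\{i:g_i+\gamma\lambda_i>0\}$. Two Lipschitz maps have equal derivatives almost everywhere on the set where they agree. Thus $\nabla^2Z$ is almost everywhere one of the matrices $\nabla^2Z_J$.

At $x^*$ we have $g_i=0$ for $i\in J$ and $\lambda_i=0$ for $i\notin J$. Hence $\nabla Z_J(x^*)=0$. With $\gamma_0:=\epsilon\alpha/2$ and all derivatives taken at $x^*$,

$$\nabla^2Z_J(x^*)=W_J+\frac1{\gamma_0}\sum_{i\in J}\nabla g_i\nabla g_i^T-\gamma_0\sum_{i\notin J}\nabla\lambda_i\nabla\lambda_i^T,$$

$$W_J:=\nabla^2f+\sum_i\lambda_i^*\nabla^2g_i+\sum_{i\in J}\big(\nabla\lambda_i\nabla g_i^T+\nabla g_i\nabla\lambda_i^T\big).$$

The matrix $W_J$ does not depend on $\epsilon$. By Assumption A4, it is positive definite on the subspace orthogonal to the vectors $\nabla g_i$, $i\in J$. Finsler's lemma gives $r,\ell>0$ such that $W_J+r\sum_{i\in J}\nabla g_i\nabla g_i^T\succeq3\ell I$ for all $J$. Consequently there is an $L_0$ such that, for all small $\epsilon$,

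$$2\ell I\preceq\nabla^2Z_J(x^*)\preceq\frac{L_0}{2\epsilon}I.$$

By continuity, $\ell I\preceq\nabla^2Z\preceq(L_0/\epsilon)I$ almost everywhere on a ball about $x^*$. This proves the proposition. □

*Proof of Theorem 5.2.* Put $G^*:=\nabla^2F(x^*)$ and $\chi_k:=\chi\sqrt{e_k/e_0}$. For $x,x'\in U$,

$$\nabla^2F(x)\preceq\big(1+M\|x-x'\|/\ell\big)\nabla^2F(x'). \tag{17}$$

Let $u=x-x^*$ and $\phi=F(x)-F^*$, so that $\|u\|\leqslant\sqrt{2\phi/\ell}$. Taylor's formula and (17) give

$$\max\{u^T\nabla^2F(x)u,\ u^TG^*u\}\leqslant2\big(1+M\sqrt{2\phi}/\ell^{3/2}\big)\phi. \tag{18}$$

Thus Theorem 4.2 applies with $\omega=2(1+\chi)$. Together with $e_k\leqslant e_0$, it yields

$$\frac{e_k}{e_0}\leqslant\min\Big\{1,\ C\,\frac{\beta/\ell+(1+\chi)^2}{k^2}\Big\},\q\text{and hence}\quad\sum_k\chi_k^2\leqslant C\chi^2\big(\sqrt{\beta/\ell}+1+\chi\big). \tag{19}$$

We claim that $B^k\preceq\xi_kG^*$, where

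$$\xi_0:=\max\{\beta/\ell,\ 2(1+\chi)\},\qquad\xi_{k+1}:=\xi_k+2\chi_k^2.$$

Comparisons of this type, with multiplicative increments, are used by Rodomanov and Nesterov [18].

The claim is clear for $k=0$. For the induction step, use coordinates in which $G^*=I$; the update (6) is invariant under this change. By (17), we have $y^k=\bar Gs^k$, where the eigenvalues of $\bar G$ lie in $[1/a,a]$ and $a:=1+\chi_k$. Put

$$\hat s:=s^k/\|s^k\|,\qquad P:=I-\hat s\hat s^T,\qquad w:=y^k/\sqrt{\sigma_k},\qquad\zeta:=\hat s^T\bar G\hat s.$$

Then $(w^T\hat s)^2=\zeta\leqslant a$. From $(aI-\bar G)(\bar G-a^{-1}I)\succeq0$ we obtain $\|\bar G\hat s\|^2\leqslant(a+a^{-1})\zeta-1$, so that

$$\|Pw\|^2=\frac{\|\bar G\hat s\|^2}{\zeta}-\zeta\leqslant a+a^{-1}-2\leqslant\chi_k^2 .$$

Since $2a\leqslant\xi_k$, every vector $v$ satisfies

$$\begin{aligned}v^TB^{k+1}v&=\min_t\,(v-t\hat s)^TB^k(v-t\hat s)+(w^Tv)^2\\&\leqslant\xi_k\|Pv\|^2+2a(\hat s^Tv)^2+2\chi_k^2\|v\|^2\leqslant\xi_{k+1}\|v\|^2 .\end{aligned}$$

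This proves the claim.

By (19) and $\beta/\ell\geqslant\beta/L\geqslant1/C$, we have $\xi_k\leqslant C(1+\chi)^3\beta/\ell$ for all $k$. Inequality (18) then gives $E_k\leqslant C(1+\chi)^4(\beta/\ell)\,e_k$, and Proposition 5.1 completes the proof. □
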